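# Detecting population structure in multilocus genotypic data: optimal rates and the limits of penalized likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many diploid individuals are needed to tell one population from several in the Hardy–Weinberg mixtures of Bontemps and Toussile (2013). Their oracle inequality gives a sample size proportional to the true number $K$ of populations. We show that this cost is avoidable when $K$ is large. With $n$ individuals, $L$ loci and $A$ alleles per locus, the minimax separation rate in squared Hellinger distance, against any number of populations, has exact order $\sqrt{LA/n}\,/\ln(n/(LA))$, provided that $n\ge CLA$ and $L\ge C\ln^3(n/(LA))$. A test of homozygote excess attains it. Under similar conditions, we find the rate up to logarithmic factors for every $K\ge3$ and for an unknown subset of clustering loci. Maximum likelihood with a penalty of at least $4\ln(12nL)$ per parameter is polynomially suboptimal: with biallelic loci, it can need order $L^2/\ln^2L$ individuals where order $L$ suffice. Finally, at a fixed separation, order $L\ln L$ individuals suffice to test a fixed number of populations, with allele frequencies bounded below, against any number.

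## 1 Introduction

This article concerns the first decision made by any clustering method for genotypes: does the sample come from one population or from several? We work in the diploid model of Bontemps and Toussile (2013), their Case 2. There are $K$ populations, each in Hardy–Weinberg and linkage equilibrium, and their allele frequencies differ on a set $S$ of loci.

Bontemps and Toussile select $(K,S)$ by penalized maximum likelihood and prove an oracle inequality for the Hellinger risk. Consistency for a fixed distribution follows from Toussile and Gassiat (2009). The oracle inequality also gives a uniform guarantee. If the true mixture lies at squared Hellinger distance $\Delta$ from the one-population model, structure is found once $n\Delta$ exceeds a multiple of $KLA\ln(nL)$. We determine how far this guarantee can be improved.

Suppose that all loci may be relevant and that $L$ is at least a multiple of $\ln^3n$. For $K\ge3$, and up to logarithms, the guarantee is optimal until $K$ reaches $\sqrt{n/(LA)}$. Beyond that point, further populations make the problem no harder, and we find the rate up to a constant. Penalized likelihood with the large penalties of the oracle inequality does not attain this rate.

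The optimal test uses the effect of Wahlund (1928): pooling populations creates an excess of homozygotes. Statistics of this kind are classical (Robertson and Hill, 1984). Ours is a weighted form of the pair score of Chaudhuri et al. (2007).

The closest minimax result is that of Cai, Ke and Turner (2024). They test the homogeneity of many multinomial vectors and measure separation by the variance of the latent frequency vectors. We measure it on the distribution of the observed genotype, as the oracle inequality does. The two problems differ in both directions. Drawing fresh frequencies for every individual gives an iid sample from a single law, and so cannot give a Hellinger lower bound above order $1/n$. Conversely, bounding the Hellinger distance by the latent variance loses a logarithm.

Other related work concerns parameter separation. Patterson, Price and Reich (2006) describe the detection threshold of principal components for genotypes. For Gaussian mixtures, Verzelen and Arias-Castro (2017) treat two sparse components, Banks et al. (2018) treat a number of components that does not grow with $n$, and Gassiat and Naulet (2026) estimate the order under separation of the atoms. We make no assumption on the mixing proportions or on the distances between populations.

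Section 2 fixes the framework. Section 3 gives the separation rates. Section 4 treats the penalized criterion and null hypotheses with several populations. The appendices contain the technical proofs.

## 2 Models and methods

### 2.1 Framework

A genotype consists of an unordered pair of alleles from $\{1,\dots,A\}$, $A\ge2$, at each of $L$ loci. We order each pair by an independent fair coin and write $X=(X^{l,1},X^{l,2})_{l\le L}$. This changes neither likelihood ratios nor Hellinger distances. A population with allele frequencies $\alpha=(\alpha_{la})$ then has the law
$$Q_\alpha=\bigotimes_{l=1}^L(\alpha_l\otimes\alpha_l).$$
We observe $n$ iid genotypes from a finite mixture $P=\sum_k\pi_kQ_{\alpha^{(k)}}$. We also write $P=\mathrm EQ_\alpha$, where the random array $\alpha$ equals $\alpha^{(k)}$ with probability $\pi_k$. The pooled frequencies are $p=\mathrm E\alpha$.

Let $\mathcal M_1$ be the set of all $Q_\alpha$. For $1\le s\le L$, let $\mathcal M_{K,s}$ be the set of mixtures of at most $K$ populations whose frequencies agree outside some set of $s$ loci. The value $K=\infty$ allows any finite number of populations. Frequencies may vanish. The letters $c,C$ denote positive absolute constants.

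### 2.2 Separation rates

Put $h^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$, so that $h^2\le\|P-Q\|_1\le2h$. Define
$$\Delta(P)=\inf_{Q\in\mathcal M_1}h^2(P,Q).$$
The *separation rate* $r^*(K,s)$ is the infimum of the $r>0$ for which some randomized test of $\mathcal M_1$ against $\{P\in\mathcal M_{K,s}:\Delta(P)\ge r\}$ has both error probabilities uniformly at most $1/4$.

The rates involve
$$x=\ln\Big(1+\frac L{s^2}\Big),\qquad t=s\sqrt{\frac{Ax}n},\qquad \ell=\ln\frac n{sA}.$$
Since $L\ge s$, we have
$$sx\ge\ln2,\qquad t^2=sx\,e^{-\ell}\ge e^{-\ell}\ln 2. \tag{1}$$

### 2.3 The penalized criterion

The model with $k\ge2$ populations and a nonempty set $F$ of clustering loci has
$$d_{k,F}=(k-1)\big(1+|F|(A-1)\big)$$
more parameters than $\mathcal M_1$. The *criterion with multiplier $\lambda$* chooses, among these models and $\mathcal M_1$, one that maximizes the maximal log-likelihood minus $\lambda$ times the dimension. Theorem 1 of Bontemps and Toussile (2013) requires
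$$\lambda\ge\kappa\Big(5+\sqrt{\max\big\{\tfrac12\ln(nL),\ \tfrac12\ln2+\ln L\big\}}\Big)^2$$
for an unspecified, sufficiently large constant $\kappa$. If $\kappa\ge8$, this implies $\lambda\ge4\ln(12nL)$.

## 3 Non-asymptotic separation rates

### 3.1 Main result

**Theorem 1.** *There are absolute constants $c,C$ such that the following holds whenever $t\le c$.*

*(a) We have*
$$r^*(\infty,s)\le \frac{Ct}{\ln(1/t)}.$$
*The bound is attained by a test that takes $O(nL)$ operations.*

*(b) If $3\le K\le\infty$ and $s\ge C\ell^3$, then*
$$r^*(K,s)\ge c\min\Big\{\frac t\ell,\ \frac{KsA}{n\ell^2}\Big\}.$$

*In particular, if $n\ge CLA$ and $L\ge C\ln^3(n/(LA))$, then*
$$r^*(\infty,L)\asymp\frac{\sqrt{LA/n}}{\ln(n/(LA))}.$$

We add some comments, under the conditions of part (b).

- The two bounds have the same order when $K\ge\ell\sqrt{nx/A}$ and $t\le(sA/n)^\gamma$ for a fixed $\gamma>0$. For $s=L$, the second condition always holds with $\gamma=1/2$.
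- Together with Theorem 2(a) below, they show that $r^*(K,s)$ equals $\min\{KsA/n,\ t\}$ up to powers of $\ln(nL)$, for every $K\ge3$.
- For $K=\infty$, not knowing the clustering loci has a polynomial cost. Up to logarithms, the rate is $\sqrt{sA/n}$ when they are known ($L=s$) and $s\sqrt{A/n}$ when $L\ge s^2$.
- Some lower bound on the number of loci is needed. For fixed $L$ and $A$, the sample space is finite and the rate is $O(1/n)$.
- The second allele is essential. With one allele per locus, every distribution is a finite mixture of product distributions. The problem with $K=\infty$ is then independence testing, which needs a sample size exponential in $L$ (Acharya, Daskalakis and Kamath, 2015).

### 3.2 A general inequality for mixtures

Convexity gives $h^2(P,Q_p)\le \mathrm E\,\mathrm{KL}(Q_\alpha,Q_p)$. The logarithm in Theorem 1(a) comes from the following improvement, proved in Appendix A.

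**Proposition 1.** *Let $P=\mathrm EQ_\alpha$ and $p=\mathrm E\alpha$. If $\mathrm E\,\mathrm{KL}(Q_\alpha,Q_p)\le\iota$ with $0<\iota\le e^{-16}$, then*
$$h^2(P,Q_p)\le\frac{130\,\iota}{\ln(1/\iota)}.$$

### 3.3 Proof of Theorem 1

*The upper bound.* Put
$$N=\lfloor n/3\rfloor,\qquad \eta=\sqrt{\frac x{NA}},\qquad u=A\eta,\qquad\tau=su.$$
For $c$ small, $t\le\tau\le2t\le1/12$. By (1),
$$N\eta=\frac xu=\frac{sx}\tau\ge\max\{8,12x\},\qquad \frac1{N\eta}\le\frac{3\tau}2,\qquad\frac{sA}N\le\frac{3\tau^2}2. \tag{2}$$

Let $\hat p_{la}$ be the frequency of $a$ among the alleles $X^{l,1}$ of the first $N$ individuals, and let $\omega_{la}=1/(\hat p_{la}+\eta)$. Group the next $2N$ individuals into $N$ pairs. For $j=1,2$, let $\xi^j_{il}\in\mathbb R^A$ be the indicator vector of the $j$th allele at locus $l$ in the first member of pair $i$, minus the same vector for the second member. Define
$$Y_{il}=\frac12\sum_a\omega_{la}\,\xi^1_{il}(a)\,\xi^2_{il}(a),\qquad T_l=\frac1N\sum_{i=1}^NY_{il}.$$
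Thus $T_l$ compares allele matches within individuals with matches between individuals.

Let $g(y)=y$ if $s^2\ge L$, and $g(y)=\operatorname{sign}(y)(|y|-65u)_+$ otherwise. This choice follows the estimation of a sparse linear functional by Collier, Comminges and Tsybakov (2017). The next two lemmas are proved in Appendix B.

**Lemma 1.** *Suppose that the populations agree outside a set $S$, which may be empty. Then $\sum_{l\notin S}g(T_l)$ has mean zero and variance at most $C_0\tau^2$, where $C_0$ is absolute.*

**Lemma 2.** *For each $b\ge1$ there are $c_b,C_b>0$ with the following property. Suppose that the populations agree outside $S$, that $|S|=s$, that $\tau\le c_b$, and that $\Delta(P)\ge C_b\tau/\ln(1/\tau)$. Then $\sum_{l\in S}T_l>b\tau$ with probability at least $4/5$.*

Let $C_1=\sqrt{20C_0}$, and reject when $\sum_lg(T_l)>C_1\tau$. By Lemma 1 and Chebyshev's inequality, the level is at most $1/20$. Since $g(y)\ge y-65u$, under an alternative we have, with probability at least $19/20$,
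$$\sum_lg(T_l)\ge\sum_{l\in S}T_l-(65+C_1)\tau.$$
Lemma 2 with $b=2C_1+65$ proves (a).

*The lower bound.* Let $U\in\mathcal M_1$ have uniform allele frequencies. We hide many small populations in $U$. They are distant enough to move the genotype distribution, but each is sampled too rarely to be located. Appendix C proves the following statement.

**Proposition 2.** *Suppose that $\ell\ge C$, $s\ge C\ell^3$ and $K\ge3$. Put $\rho=100\ell$ and $m=sA/(32\rho^2)$. Let*
$$\frac m{16n}\le w\le\min\Big\{\frac18,\frac{Km}{32n}\Big\},\qquad\theta=\frac{32nw^2\rho^2}{As^2}. \tag{3}$$
*Let $S$ be a random set of $s$ loci with any distribution, and let $S'$ be an independent copy. There is a random $P\in\mathcal M_{K,s}$, with all allele frequencies at least $1/(2A)$, that has two properties.*

*(i) Every realization satisfies $\Delta(P)\ge w/8$.*

*(ii) Let $\bar P=\mathrm EP^{\otimes n}$. There is a function $\Lambda$ with $0\le\Lambda\le d\bar P/dU^{\otimes n}$ and $\mathrm E_U\Lambda\ge1-e^{-\ell}$. For every set $F$ of loci, its conditional expectation $\Lambda_F$ under $U^{\otimes n}$, given the data at $F$, satisfies*
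$$\mathrm E_U\Lambda_F^2\le\mathrm E\exp\big(\theta\,|S\cap S'\cap F|\big).$$

Take $w=\min\{t/(32\rho),\ Km/(32n)\}$. By (1), $\ell$ is large and (3) holds. Moreover $\theta\le x/32$.

As in Baraud (2002), let $S$ be uniform. Comparing sampling without and with replacement (Hoeffding, 1963), and then using convexity, we get
$$\mathrm E_U\Lambda^2\le\Big(1+\frac sL(e^\theta-1)\Big)^s\le\exp\Big(\frac{s^2}{32L}(e^x-1)\Big)=e^{1/32}.$$
The two errors of any test of $U^{\otimes n}$ against $\bar P$ therefore sum to at least
$$\mathrm E_U\min(1,\Lambda)\ge1-\sqrt{\mathrm E_U(\Lambda-1)^2}\ge1-\sqrt{e^{1/32}-1+2e^{-\ell}}>\tfrac12.$$
Hence $r^*(K,s)\ge w/8$, which proves (b).

For $s=L$, $t^2$ lies between $(\ln 2)LA/n$ and $LA/n$. This gives the last assertion. ∎

## 4 Consequences for model selection

### 4.1 What the penalized criterion misses

**Theorem 2.** *Consider the criterion with multiplier $\lambda\ge4\ln(12nL)$.*

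*(a) If $P\in\mathcal M_1$, it selects $\mathcal M_1$ with probability at least $3/4$. If $P\in\mathcal M_{K,s}$ and $\Delta(P)\ge4\lambda KsA/n$, it selects $\mathcal M_1$ with probability at most $1/4$.*

*(b) Suppose that $\ell\ge C$, $s\ge C\ell^3$ and $K\ge3$. There is $P\in\mathcal M_{K,s}$ with*
$$\Delta(P)\ge c\min\Big\{1,\ \frac{sA}\ell\sqrt{\frac\lambda n},\ \frac{KsA}{n\ell^2}\Big\}$$
*under which it selects $\mathcal M_1$ with probability at least $3/4$.*

For example, take $A=2$, $s=K=L$ with $L$ large, and $CL\le n\le L^2/\ln^2L$. The criterion then reports a single population for a mixture with $\Delta(P)\ge c$. Throughout this range, the test of Theorem 1 detects every mixture at that distance.

*Proof.* Fix $Q\in\mathcal M_1$ and write $d=d_{k,F}$. Let $E_{k,F}$ be the event that the likelihood of the data at $F$, maximized over mixtures of $k$ populations, is at least $e^{\lambda d}$ times its value under $Q$. The loci outside $F$ contribute equally to the maximal likelihoods of $(k,F)$ and $\mathcal M_1$. So $(k,F)$ can be selected only on $E_{k,F}$.

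Complete the data at $F$ with the population labels. The counts of labels and of alleles within populations take at most $(2n+1)^{2d}$ values. Complete samples with the same counts share a maximizing parameter, so their maximized likelihoods sum to at most one. The maximized likelihood of an observed sample is at most the sum of those of its completions. With $y=1/(4L)\ge(2n+1)e^{-\lambda/4}$, Markov's inequality gives
$$Q^{\otimes n}(E_{k,F})\le(2n+1)^{2d}e^{-\lambda d}\le y^{2d}e^{-\lambda d/2}. \tag{4}$$
Since $d_{k,F}\ge k-1+|F|$,
$$\sum_{k\ge2}\sum_{F\ne\emptyset}y^{d_{k,F}}\le\frac y{1-y}\big((1+y)^L-1\big)\le\frac1{10}. \tag{5}$$
This proves the first claim of (a).

For the second, let $S$ be a set of $s$ loci outside which the populations agree, and let $d=d_{K,S}\le KsA$. Suppose that $\mathcal M_1$ is selected. Then the likelihood at $S$ of the empirical allele frequencies is at least $e^{-\lambda d}$ times that of $P$. These frequencies take at most $(2n+1)^d$ values. Each value defines a law at squared Hellinger distance at least $\Delta(P)$ from the marginal of $P$ on $S$. Markov's inequality for the square root of the likelihood ratio bounds the probability by
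$$(2n+1)^d\,e^{\lambda d/2-n\Delta(P)/2}\le e^{-\lambda KsA}\le\tfrac14.$$

For (b), take $Q=U$ and apply Proposition 2 with a fixed $S$ and
$$w=\min\Big\{\frac18,\ \frac{sA}{12\rho}\sqrt{\frac\lambda n},\ \frac{Km}{32n}\Big\}.$$
Then (3) holds and $\theta\le\lambda A/4$. As $d=d_{k,F}\ge|F|A/2$, we have $\theta|F|\le\lambda d/2$. The event $E_{k,F}$ depends only on the loci in $F$. The Cauchy–Schwarz inequality and (4) therefore give
$$\mathrm E_U[\Lambda\mathbf 1_{E_{k,F}}]=\mathrm E_U[\Lambda_F\mathbf 1_{E_{k,F}}]\le e^{\theta|F|/2}\,y^de^{-\lambda d/4}\le y^d.$$
By (5), $\bar P(\bigcup E_{k,F})\le e^{-\ell}+1/10\le1/4$. Some realization of $P$ satisfies the same bound. ∎

### 4.2 Testing a given number of populations

The true number of populations can also be removed from the sample size when the null hypothesis has several populations. For $0<\varepsilon\le1/A$, let $\mathcal M^\varepsilon_{K_0}$ be the set of mixtures of at most $K_0$ populations with all allele frequencies at least $\varepsilon$. This is the truncation used by Bontemps and Toussile.

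**Theorem 3.** *Let $0<r\le1$, $n\ge2$ and $n\ge(2K_0)^{C/(\varepsilon r)}LA\ln n$. There is a test of $\mathcal M^\varepsilon_{K_0}$ against all $P\in\mathcal M_{\infty,L}$ with $h^2(P,\mathcal M^\varepsilon_{K_0})\ge r$ whose two error probabilities are at most $1/4$.*

The idea is that homozygosity certifies an upper bound on the information that a genotype carries about its population. A mixture with little information is close to one with few components, and can then be estimated.

We use two known facts about a finite family $\mathcal N$ of distributions and $N$ iid observations from any $P$.

- The progressive mixture estimator $\hat q$ lies in the convex hull of $\mathcal N$ and satisfies $\mathrm E\,\mathrm{KL}(P,\hat q)\le\min_{q\in\mathcal N}\mathrm{KL}(P,q)+\ln|\mathcal N|/(N+1)$ (Yang and Barron, 1999; Catoni, 2004).
- The minimum distance estimator $\hat P$ satisfies $\|\hat P-P\|_1\le3\min_{q\in\mathcal N}\|q-P\|_1+C\sqrt{\ln(2|\mathcal N|)/N}$ with probability at least $19/20$ (Devroye and Lugosi, 2001, Chapter 6).

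*Proof.* Split the sample into three parts of size $N=\lfloor n/3\rfloor$. Let $\mathcal N_J$ be the set of mixtures of $J$ populations whose parameters are multiples of $1/n$. Then $|\mathcal N_J|\le(n+1)^{JLA}$. For a probability vector $v$ of length $k\le n$, rounding up $(n-k)v$ and distributing the remainder gives a grid vector $v'\ge(1-k/n)v$. Hence each $P\in\mathcal M_{J,L}$ admits $P'\in\mathcal N_J$ with
$$P'\ge\big(1-(J+2LA)/n\big)P. \tag{6}$$

*Step 1.* Let $Z$ be the population label, and let $H=(X^{l,1})_l$ have law $P_H$. On the first part of the sample, compute the progressive mixture $\hat q$ of the laws of $H$ under those members of $\mathcal N_{K_0}$ whose frequencies are all at least $\varepsilon/2$. Under the null hypothesis, $\mathrm E\,\mathrm{KL}(P_H,\hat q)\le1$ by (6). In all cases, the conditional probabilities $\hat q_l(a)=\hat q(H^l=a\mid H^1,\dots,H^{l-1})$ are at least $\varepsilon/2$.

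*Step 2.* Condition on $\hat q$ and put
$$W=\sum_l\Big(\frac{\mathbf 1\{X^{l,1}=X^{l,2}\}}{\hat q_l(X^{l,1})}-1\Big),\qquad\mu=\mathrm EW.$$
Given $Z$ and the earlier loci, the $l$th term has mean $\chi^2(\alpha^{(Z)}_l,\hat q_l)\in[0,2/\varepsilon]$ and variance at most $4/\varepsilon^2$. Splitting $W$ into a martingale and the sum of these means gives $\mathrm EW^2\le8L/\varepsilon^2+4L\mu/\varepsilon$.

Each of these $\chi^2$ divergences lies between $\mathrm{KL}$ and $(4/\varepsilon)\mathrm{KL}$, the latter by Pinsker's inequality. With $I$ denoting mutual information, the chain rule yields
$$I(Z;H)\le\mu\le\frac4\varepsilon\big(I(Z;H)+\mathrm{KL}(P_H,\hat q)\big).$$
Put $b=4(20+\ln K_0)/\varepsilon$, and let $\bar W$ be the average of $W$ over the second part of the sample. Chebyshev's inequality gives $|\bar W-\mu|<\max(\mu,b)/2$ with probability at least $1-4L/N\ge19/20$.

Reject if $\bar W>2b$. Under the null hypothesis, $I(Z;H)\le\ln K_0$, so $\mu\le b$ with probability at least $19/20$. This step then rejects with probability at most $1/10$. If $I(Z;H)\ge4b$, it rejects with probability at least $19/20$.

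*Step 3.* Suppose that $I(Z;H)<4b$, which includes the null hypothesis. Given $Z$, the genotype consists of two independent copies of $H$, so $I(Z;X)\le8b$.

We use the soft covering argument of Han and Verdú (1993). Let $P_J$ be the equal mixture of $J$ populations drawn independently from $\pi$. Split each density $dQ_\alpha/dP$ according to whether it exceeds $M\ge e^2$. The lower part has second moment at most $M$. The upper part has average mass at most $2I(Z;X)/\ln M$, by (7) below. Thus
$$\mathrm E\|P_J-P\|_1\le\sqrt{M/J}+32b/\ln M.$$
Take $\ln M=1000b/r$ and $J=\lceil M^2\rceil$, which is $(2K_0)^{O(1/(\varepsilon r))}$. By (6), $P$ is within $r/20$ of $\mathcal N_J$ in $L^1$. The minimum distance estimator over $\mathcal N_J$, computed on the third part, has $\|\hat P-P\|_1<r/2$ with probability at least $19/20$.

Reject also if the $L^1$ distance from $\hat P$ to $\mathcal M^\varepsilon_{K_0}$ is at least $r/2$. Since $h^2\le\|\cdot\|_1$, both errors of the combined test are at most $3/20$. ∎

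## 5 Conclusion

Under the conditions of Theorem 1, the detection guarantee given by the oracle inequality is optimal up to logarithms when all loci are relevant and there are few populations, but at least three. With many populations, the optimal rate no longer depends on their number and is attained by a test of homozygote excess. Theorem 2 shows that the resulting gap belongs to the penalized criterion itself, and cannot be closed by a finer analysis.

Logarithmic gaps remain for small $K$, and for $s<L$ when $t$ is not polynomially small in $sA/n$. Theorem 2 does not cover smaller multipliers, such as those of AIC and BIC. We do not claim that the dependence on $K_0$, $r$ and $\varepsilon$ in Theorem 3 is optimal. Finally, the tests rely on Hardy–Weinberg equilibrium within populations, since inbreeding also produces an excess of homozygotes.

## Appendix A: The Hellinger inequality

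The function $\varphi(y)=y\ln y-y+1$ satisfies
$$\varphi(y)\ge(\sqrt y-1)^2\quad(y\ge0),\qquad\varphi(y)\ge\tfrac12y\ln M\quad(y\ge M\ge e^2). \tag{7}$$

*Proof of Proposition 1.* Integrals and norms are taken under $Q_p$. Fix $\alpha$ and $M\ge e^2$. The density $\Lambda=dQ_\alpha/dQ_p$ is a product of $2L$ independent factors $v_i$ of mean one, and
$$D:=\mathrm{KL}(Q_\alpha,Q_p)=\int\varphi(\Lambda)=\sum_i\int\varphi(v_i).$$
Put $R=\Lambda-1-\sum_i(v_i-1)$. We claim that $R=R'+R''$ with
$$\|R'\|_2\le8M^2D,\qquad\|R''\|_1\le8D/\ln M. \tag{8}$$

Let $f_i=\min(v_i,M)-\int\min(v_i,M)$. Each $1+f_i$ is a probability density. By (7),
$$\sum_i\|v_i-1-f_i\|_1\le2\sum_i\int(v_i-M)_+\le\frac{4D}{\ln M}$$
and
$$V:=\sum_i\|f_i\|_2^2\le\sum_i\|\min(v_i,M)-1\|_2^2\le4MD.$$

If $4MD\le1$, take $R'=\prod_i(1+f_i)-1-\sum_if_i$. Orthogonality gives $\|R'\|_2^2\le e^V-1-V\le V^2$. The $L^1$ distance is subadditive over product densities, so $\|R-R'\|_1\le8D/\ln M$.

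If $4MD>1$, take $R'=\Lambda\mathbf 1\{\Lambda\le M\}-1-\sum_if_i$. Then $\|R'\|_2\le M+\sqrt{4MD}\le8M^2D$. Applying (7) to $\Lambda$ gives $\|R-R'\|_1\le6D/\ln M$. This proves (8).

Now average over $\alpha$. The linear terms cancel because $p=\mathrm E\alpha$, so $dP/dQ_p-1=\mathrm ER'+\mathrm ER''$. For $y=y'+y''\ge-1$,
$$(\sqrt{1+y}-1)^2\le\min(y^2,|y|)\le4y'^2+2|y''|,$$
as one sees by comparing $|y'|$ with $|y''|$. By (8) and Minkowski's inequality,
$$h^2(P,Q_p)\le256M^4\iota^2+16\iota/\ln M.$$
Take $M=\iota^{-1/8}$, and note that $256\sqrt\iota\ln(1/\iota)\le2$. ∎

## Appendix B: Analysis of the test

We begin with two bounds that hold at every locus. Let $\mathcal F$ be generated by the weights and by the latent frequency arrays $(\alpha^i,\alpha'^i)$ of the $N$ pairs.

Given $\mathcal F$, the $Y_{il}$ are independent and bounded in absolute value by $1/\eta$. The vectors $\xi^1_{il},\xi^2_{il}$ are iid, with mean $\alpha^i_l-\alpha'^i_l$ and second moment matrix $\Gamma\preceq2\operatorname{diag}(\alpha^i_l+\alpha'^i_l)$. With $\Omega=\operatorname{diag}(\omega_l)$, it follows that
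$$\mathrm E[Y_{il}^2\mid\mathcal F]=\tfrac14\operatorname{tr}(\Omega\Gamma\Omega\Gamma)\le\sum_a\omega_{la}^2(\alpha^i_{la}+\alpha'^i_{la})^2. \tag{9}$$

Next, put $V_l=\sum_a\omega_{la}^2p_{la}^2$. Then $V_l\le4A+B_l$, where
$$B_l=\sum_a(p_{la}/\eta)^2\,\mathbf 1\{p_{la}>2\eta,\ \hat p_{la}<p_{la}/2\}.$$
Chernoff's bound gives $\Pr(\hat p_{la}<p_{la}/2)\le e^{-Np_{la}/8}$. Since $N\eta\ge8$,
$$\mathrm EB_l\le A\sup_{y\ge2}y^2e^{-N\eta y/8}=4Ae^{-N\eta/4},\qquad\mathrm EV_l\le8A. \tag{10}$$

*Proof of Lemma 1.* The variables $T_l$, $l\notin S$, are independent. They are symmetric, because each $\xi^1_{il}$ is. So the sum has mean zero. By (9), $\mathrm E[Y_{il}^2\mid\mathcal F]\le4V_l$.

If $s^2\ge L$, then $x\ge(L/s^2)\ln2$. By (10), the variance of the sum is at most $32LA/N\le C\tau^2$.

If $s^2<L$, then $x\ge\ln2$. On $\{V_l\le8A\}$, Bernstein's inequality gives, for $y\ge u$,
$$\Pr(|T_l|>y\mid\mathcal F)\le2\exp\Big(-\frac{Ny^2}{64A+2y/(3\eta)}\Big)\le2\exp\Big(-\frac{xy}{65u}\Big).$$
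On the complementary event, $V_l\le2B_l$. Integrating the tail, and using (2), (10) and $A/N=u^2/x$, we obtain
$$\mathrm Eg(T_l)^2\le4e^{-x}(65u/x)^2+8\,\mathrm EB_l/N\le Cu^2e^{-x}.$$
The result follows from $Le^{-x}\le s^2$. ∎

*Proof of Lemma 2.* Sums over $l$ run over $S$. Put $T=\sum_lT_l$, $b'=10^4b$, and
$$\psi(\alpha,\alpha')=\frac12\sum_{l,a}\frac{(\alpha_{la}-\alpha'_{la})^2}{p_{la}+\eta},\qquad\Psi=\frac1N\sum_i\psi(\alpha^i,\alpha'^i).$$

*Step 1: $\Pr(\Psi\le b'\tau)\le1/20$.* Suppose otherwise, and put $B=Nb'\tau$. Since $e^{-y}\le1-\min(y,1)/2$ for $y\ge0$,
$$\frac1{20}<e\big(\mathrm Ee^{-\psi/B}\big)^N\le\exp\Big(1-\frac N2\mathrm E\min(\psi/B,1)\Big).$$
So some population $\alpha^0$ satisfies $\mathrm E\min(\psi(\alpha,\alpha^0)/B,1)\le8/N$.

Let $\tilde\alpha=\alpha$ if $\psi(\alpha,\alpha^0)\le B$, and $\tilde\alpha=\alpha^0$ otherwise. Then
$$\Pr(\tilde\alpha\ne\alpha)\le8/N\le\eta,\qquad\mathrm E\psi(\tilde\alpha,\alpha^0)\le8b'\tau.$$
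Let $\tilde p_{la}$ and $\tilde v_{la}$ be the mean and variance of $\tilde\alpha_{la}$. Since $p_{la}+\eta\le2(\tilde p_{la}+\eta)$,
$$\sum_{l,a}\frac{\tilde v_{la}}{\tilde p_{la}+\eta}\le32b'\tau.$$
Fix $(l,a)$ with $\tilde p_{la}>0$ and drop the indices. Jensen's inequality gives
$$\mathrm E\Big[\tilde\alpha\ln\frac{\tilde\alpha}{\tilde p}\Big]\le\tilde p\ln\Big(1+\frac{\tilde v}{\tilde p^2}\Big)\le\min\Big\{\frac{\tilde v}{\tilde p},\sqrt{\tilde v}\Big\}\le\frac{2\tilde v}{\tilde p+\eta}+\eta.$$
For the last step, use the first term of the minimum if $\tilde p\ge\eta$, and $\sqrt{\tilde v}\le\tilde v/(2\eta)+\eta/2$ otherwise.

Summing and using $sA\eta=\tau$, we get $\mathrm E\,\mathrm{KL}(Q_{\tilde\alpha},Q_{\tilde p})\le130b'\tau=:\iota$. Also $h^2(P,\mathrm EQ_{\tilde\alpha})\le16/N\le16\tau^2$. For $c_b$ small, Proposition 1 gives
$$\Delta(P)\le32\tau^2+\frac{260\,\iota}{\ln(1/\iota)}<\frac{C_b\,\tau}{\ln(1/\tau)}$$
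if $C_b$ is large enough. This contradicts the hypothesis.

*Step 2: the estimated weights.* Write $\Psi=\sum_{l,a}c_{la}/(p_{la}+\eta)$, where the $c_{la}\ge0$ depend only on the latent arrays of the pairs. Then $\hat\Psi:=\mathrm E[T\mid\mathcal F]=\sum_{l,a}c_{la}\omega_{la}$. By the Cauchy–Schwarz inequality,
$$\Psi^2\le\hat\Psi\sum_{l,a}c_{la}\frac{\hat p_{la}+\eta}{(p_{la}+\eta)^2}.$$
Given the $c_{la}$, the last sum has mean $\Psi$. So $\hat\Psi\ge\Psi/20$ with probability at least $19/20$.

*Step 3: the fluctuations.* Use (9), (2) and the identity $(y+y')^2=(y-y')^2+4yy'$. They give
$$\operatorname{Var}(T\mid\mathcal F)\le3\tau\hat\Psi+\Xi,\qquad\Xi=\frac4{N^2}\sum_{i,l,a}\omega_{la}^2\alpha^i_{la}\alpha'^i_{la}.$$
By (10) and (2), $\mathrm E\Xi\le32sA/N\le50\tau^2$.

Outside an $\mathcal F$-measurable event of probability at most $3/20$, we thus have $\hat\Psi>500b\tau$ and $\Xi\le1000\tau^2$. In that case, Chebyshev's inequality gives $\Pr(T\le\hat\Psi/2\mid\mathcal F)\le1/20$. ∎

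## Appendix C: The least favorable mixtures

We use the paired perturbations of Paninski (2008). The second moment is computed through the overlap matrix of two labelings, as in Banks et al. (2018), here after a truncation of the population sizes.

*Proof of Proposition 2.* Put $\delta=\sqrt{\rho/s}$ and $J=\lceil8nw/m\rceil$. For $C$ large, the hypotheses give
$$\delta\le\tfrac12,\qquad m\ge3\ell,\qquad 2J+1\le K,\qquad J/w\le24n/m\le e^{2\ell}. \tag{11}$$
The third inequality follows from $J\le\lceil K/4\rceil$.

Draw independent uniform signs $\zeta_{j,l,b}$ for $j\le J$, $l\le L$ and $b\le\lfloor A/2\rfloor$. Set
$$f_{jl}(2b-1)=\zeta_{j,l,b},\qquad f_{jl}(2b)=-\zeta_{j,l,b},$$
and $f_{jl}(A)=0$ if $A$ is odd. Let $Q_{j,\pm}$ have frequencies $(1\pm\delta f_{jl}(a))/A$ at the loci $l\in S$, and $1/A$ elsewhere. Define
$$P=(1-w)U+\frac w{2J}\sum_{j=1}^J(Q_{j,+}+Q_{j,-}).$$

*Separation.* Put $W_j=\sum_{l\in S}f_{jl}(X^{l,1})$ and $E=\{\max_j|W_j|\ge s\delta/2\}$. Under $Q_{j,\pm}$, the mean of $W_j$ has absolute value at least $2s\delta/3$. Hoeffding's inequality gives $Q_{j,\pm}(E)\ge1-e^{-\rho/72}$, so $P(E)\ge w/2$.

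Consider any $Q_\beta\in\mathcal M_1$. If $h(Q_\beta,U)>1$, then $h(P,Q_\beta)\ge1-\sqrt{2w}\ge1/2$, which suffices.

Otherwise, the Hellinger affinity of $Q_\beta$ and $U$ is at least $1/2$. It equals $\prod_l(1-h_l^2/2)^2$, where $h_l$ is the Hellinger distance from $\beta_l$ to the uniform vector. Thus $\sum_lh_l^2\le1$, and
$$|\mathrm E_{Q_\beta}W_j|\le2\sum_{l\in S}h_l\le2\sqrt s\le s\delta/4.$$
Hoeffding's inequality and (11) give $Q_\beta(E)\le2Je^{-\rho/32}\le w/8$. Therefore
$$h^2(P,Q_\beta)\ge\big(\sqrt{w/2}-\sqrt{w/8}\big)^2=w/8,$$
which proves (i).

*Truncation.* Give individual $i$ a label $z_i$, equal to $0$ with probability $1-w$ and to each $j\ge1$ with probability $w/J$. Give it also an independent uniform sign $\sigma_i$. Its genotype is drawn from $Q_{z_i,\sigma_i}$, where $Q_{0,\pm}=U$.

Let $G$ be the event that no label $j\ge1$ occurs more than $m$ times. Since $nw/J\le m/8$, Chernoff's bound and (11) give $\Pr(G^c)\le J(e/8)^m\le e^{-\ell}$. Define
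$$\Lambda=\mathrm E_{S,\zeta,z,\sigma}\Big[\mathbf 1_G\prod_{i=1}^n\frac{dQ_{z_i,\sigma_i}}{dU}(X_i)\Big].$$
It has the first two properties in (ii). The function $\Lambda_F$ is given by the same formula with $S\cap F$ in place of $S$.

*Second moment.* Mark an independent copy of $(S,\zeta,z,\sigma)$ with primes. Put $O=S\cap S'\cap F$ and $\gamma=4\delta^2/A$. Let $M$ be the $J\times J$ matrix
$$M_{jj'}=\sum_i\sigma_i\sigma_i'\,\mathbf 1\{z_i=j,\ z'_i=j'\}.$$
Under $U^{\otimes n}$, the product of the two conditional likelihood ratios has mean
$$\prod_{i:\,z_iz_i'\ne0}\ \prod_{l\in O}\Big(1+\frac\gamma2\sigma_i\sigma_i'\sum_b\zeta_{z_i,l,b}\,\zeta'_{z_i',l,b}\Big)^2\le\prod_{l\in O}\prod_b\exp\big(\gamma\,\zeta_{\cdot,l,b}^{\top}M\zeta'_{\cdot,l,b}\big).$$

We average first over $\zeta$ and $\zeta'$. On $G\cap G'$, the absolute row and column sums of $M$ are at most $m$, so $\gamma\|M\|_{\rm op}\le\gamma m\le1/2$. Since $\cosh y\le e^{y^2/2}$, replacing each sign vector in turn by a standard Gaussian vector can only increase the expectation. Each factor therefore has mean at most
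$$\det(\mathrm{Id}-\gamma^2M^\top M)^{-1/2}\le\exp\Big(\gamma^2\sum_{j,j'}M_{jj'}^2\Big).$$
The factors are independent. Their product has mean at most $\exp(a\sum_{j,j'}M_{jj'}^2)$, where
$$a=\frac{8|O|\delta^4}A\le\frac1{4m}.$$

We average next over $\sigma$ and $\sigma'$. Given the labels, the $M_{jj'}$ are independent sums of $n_{jj'}\le m$ uniform signs, where $n_{jj'}$ counts the individuals with labels $(j,j')$. The same Gaussian comparison gives
$$\mathrm Ee^{aM_{jj'}^2}\le(1-2an_{jj'})^{-1/2}\le e^{2an_{jj'}}.$$

Finally, drop the indicators of $G$ and $G'$. The total $\sum_{j,j'}n_{jj'}$ is binomial with parameters $n$ and $w^2$. Hence
$$\mathrm E_U\Lambda_F^2\le\mathrm E\big(1+w^2(e^{2a}-1)\big)^n\le\mathrm Ee^{4anw^2}=\mathrm Ee^{\theta|O|}.\qquad∎$$
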